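# The Exact Cost of Reliable Adoption for Self-Evolving Agent Harnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that rewrites its own harness must decide which modifications to keep. Cai et al. (2026) require a modification to gain enough on failed tasks while changing little on previously successful ones. They show that validation becomes expensive as the gap $u$ to perfect reward closes, with a lower bound of order $u^{-1}$ runs and a design that uses $\widetilde O(u^{-4})$. What does reliable adoption actually cost? In this work, we determine the optimal cost of checking their two requirements at resolution $\varepsilon$, including its leading constant. As $u/\varepsilon\to\infty$, it is

$$\sqrt{\frac{8}{\pi e}}\;(1-2\beta)\ln\frac{1-\beta}{\beta}\;\bigl(S^2+o(u)\bigr)\frac{\ln(u/\varepsilon)}{\varepsilon^2},$$

where $\beta$ is the error probability and $S$ is an explicit measure of the current agent's noise on retained tasks. A sequential validation rule attains this cost. Under mild nondegeneracy conditions, no adaptive procedure does better. When $\varepsilon$ is proportional to $u$, we show that the cost is $\Theta(u^{-1}\ln(1/\beta))$. A budget of $N$ runs therefore places the performance ceiling at $1-\Theta(\ln(1/\beta)/N)$.

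## 1 Introduction

A self-evolving agent edits the prompts, tools and code that surround a frozen language model. Gödel Agent (Yin et al., 2024) and the Darwin Gödel Machine (Zhang et al., 2025) obtain large gains in this way. An edit that repairs one group of tasks can, however, damage another. Cai et al. (2026) address this risk with Two-Gate validation, which checks both the improvement on failed tasks and the mean absolute change on retained tasks. They prove that adoption under this rule is reliable and that evaluation cost limits how far evolution can proceed.

The size of this cost remained open. Their Theorem 5 gives two instances with reward gap $u$ and failure rate $Z$ that take at least $Z/(10u)$ candidate runs to tell apart. Their Proposition 20 validates the improving instance with $\widetilde O(u^{-2})$ tasks and $\widetilde O(u^{-2})$ runs per task. More generally, their error bounds reach resolution $\varepsilon$ after $\widetilde O(\varepsilon^{-4})$ runs.

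In this work, we replace these estimates by matching bounds. We first propose a sequential form of Two-Gate validation, which drops a task once its outcomes look consistent with an unchanged agent. We then prove that its cost is optimal to first order, for each current agent and uniformly as that agent approaches perfect reward. Finally, we locate the performance ceiling up to a constant factor.

| Number of runs | Cai et al. (2026) | This work |
|---|---|---|
| Necessary to validate an improvement | $Z/(10u)$, on one pair of instances | $\ln(1/(4\beta))/(3u)$, on every instance |
| Sufficient when $\varepsilon\asymp u$ | $\widetilde O(u^{-4})$ | $O(u^{-1}\ln(1/\beta))$ |
| Both gates when $\varepsilon\ll u$ | $\widetilde O(\varepsilon^{-4})$ suffice | optimal cost with its leading constant |

## 2 Reliable Adoption and Its Evaluation Cost

### 2.1 Qualified Modifications

We use the setting of Cai et al. (2026). Tasks $t$ follow a fixed distribution, rewards lie in $[0,1]$, and runs are independent given their tasks. The current agent $A$ and a candidate $\widetilde A$ have expected rewards $1-p(t)$ and $1-q(t)$. The candidate's reward distributions are otherwise arbitrary. A detector flags a run of $A$ on $t$ as a failure with probability $\psi(t)$.

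Write $Z=\mathbb E\psi\in(0,1)$ for the failure rate and $u=\mathbb Ep$ for the reward gap. We assume $0<u\le1/2$. The failure-task contribution and the weighted retained-task change are

$$L=\mathbb E[\psi\,(p-q)],\qquad \bar D=\mathbb E[(1-\psi)\,|p-q|].$$

In their notation, $\bar D=(1-Z)D_R$. For a target $T=(\lambda,\delta)$ with $\delta\ge0$, put $\bar\delta=(1-Z)\delta$, and call $T$ *calibrated* if $\lambda>\bar\delta$. A candidate is *qualified* if $L\ge\lambda$ and $\bar D\le\bar\delta$. For a calibrated target, its gain then satisfies

$$\mathbb E[p-q]\ge L-\bar D\ge\lambda-\bar\delta>0. \tag{1}$$

A candidate is *$\varepsilon$-qualified* if $L\ge\lambda+\varepsilon$ and $\bar D\le\bar\delta-\varepsilon$. These candidates form the set $\mathcal P^+$ of their Theorem 3, with both widths equal to $\varepsilon$ in units of overall reward.

### 2.2 Validation Procedures

As in their Theorem 5, a procedure may choose tasks adaptively, revisit them, and stop at a data-dependent time. Each candidate run returns one reward, and only candidate runs are charged. Since observations of $A$ are free, we treat $p$, $\psi$ and the task distribution as known (see Remark 1 in Appendix B.2).

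**Definition 1** (Validation cost). A procedure is *$(\varepsilon,\beta)$-correct* for $A$ and $T$ if it validates each unqualified candidate with probability at most $\beta$, and each $\varepsilon$-qualified candidate with probability at least $1-\beta$. Its *cost* is the supremum of its expected number of candidate runs over these two classes. Define

$$N^*(A,\varepsilon,\beta)=\sup_{T\text{ calibrated}}\ \inf_{\text{correct procedures}}\ \text{cost}.$$

Two features of the current agent enter our results. With $\sigma=\sqrt{p(1-p)}$, they are

$$S=\mathbb E[(1-\psi)\sigma],\qquad G=\mathbb E[(2\psi-1)_+\,p].$$

The retained-task noise $S$ is at most $\sqrt u$ by Cauchy–Schwarz. The quantity $G$ is the largest value of $L-\bar D$ over all candidates, so a calibrated target can be met only if $G>0$. Writing $\varphi$ for the standard normal density, we also set

$$\Lambda=\ln\frac u\varepsilon,\qquad \ell_\beta=\ln\frac{1-\beta}\beta,\qquad k_\beta=(1-2\beta)\ell_\beta,\qquad c_*=4\varphi(1)=\sqrt{\frac8{\pi e}}.$$

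## 3 Achieving Reliable Adoption at Optimal Cost

### 3.1 A Sequential Validation Rule

We convert each candidate reward $r$ into a loss bit that equals one with probability $1-r$. On task $t$, this gives $Y\sim\mathrm{Bernoulli}(q(t))$. One such bit per task suffices to estimate $L$. The absolute value in $\bar D$ requires repeated runs, and their allocation determines the cost.

Our allocation keeps a task while its observed change exceeds about one standard error, and releases it once the sign of the change is clear. Appendix B uses it to construct a main score $X$ and an inexpensive remainder score $X'$. Each is computed on one freshly drawn task. Their means add up to $\bar D+o(\varepsilon)$ whenever $\mathbb Eq\le4u$.

**Rule 1** (Sequential Two-Gate validation). Given parameters $\eta$ and $K$, use fresh data at each stage.

1. Average $Y$, $\psi(t)(p(t)-Y)$ and $X'$ over $\lceil\sqrt\Lambda\,u/\varepsilon^2\rceil$ tasks, obtaining $\widehat q$, $\widehat L$ and $\widehat R$. Reject if $\widehat q>2u$ or $\widehat L<\lambda+\varepsilon/2$.
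2. Average $X^2$ over $\lceil\varepsilon^{-2}\rceil$ draws, obtaining $\widehat v$. Set $B=(1+\eta)\widehat v\,\ell_\beta/\varepsilon$.
3. Draw $X_1,X_2,\dots$ and sum the terms $X_i+\widehat R-\bar\delta+\varepsilon/2$. Stop when the sum leaves $(-B,B)$, or after $\lceil K\sqrt\Lambda/\varepsilon^2\rceil$ draws. Validate exactly when it leaves through the lower end.

**Theorem 1** (Reliable adoption under sequential validation). *Fix $\beta\in(0,1/2)$ and $\eta\in(0,1/10)$. There are $K$ and $\Lambda_0$, depending only on $\beta$ and $\eta$, with the following property. For every current agent, calibrated target and $\varepsilon$ with $\Lambda\ge\Lambda_0$, Rule 1 is $(\varepsilon,\beta)$-correct and has cost at most*

$$c_*k_\beta\,(S^2+C\eta u)\,\frac{\Lambda}{\varepsilon^2},$$

*where $C$ is an absolute constant. For every candidate, its expected number of runs is $O_{\beta,\eta}(u\Lambda/\varepsilon^2)$.*

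By (1), the probability of adopting a candidate with gain below $\lambda-\bar\delta$ is at most $\beta$. A union bound lets these gains accumulate over successive updates, as in Theorem 4 of Cai et al. (2026). Appendix B gives the proof.

### 3.2 The Exact Cost of Validation

Our main result shows that the leading term in Theorem 1 cannot be reduced.

**Theorem 2** (Exact cost of validating further improvement). *Fix $\beta\in(0,1/2)$. Consider any sequence of current agents, non-atomic task distributions and resolutions along which $\Lambda\to\infty$ and $\Lambda G/u\to\infty$. Then*

$$N^*(A,\varepsilon,\beta)=c_*k_\beta\,\bigl(S^2+o(u)\bigr)\frac{\ln(u/\varepsilon)}{\varepsilon^2}. \tag{2}$$

*In particular, for a fixed agent with $S,G>0$ and a non-atomic task distribution,*

$$\lim_{\varepsilon\downarrow0}\frac{\varepsilon^2N^*(A,\varepsilon,\beta)}{\ln(1/\varepsilon)}=\sqrt{\frac8{\pi e}}\;k_\beta S^2 .$$

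The theorem covers agents that approach perfect reward. For example, let rewards be binary and $\psi=p$. Suppose $A$ always fails on a fraction $u/2$ of tasks, and fails with probability $u/(2-u)$ on the others. Then $G=u/2$, and $S^2\sim u/2$ as $u\to0$.

The leading term comes entirely from the retention gate. Estimating $L$ or the overall gain takes only $O(u/\varepsilon^2)$ runs at fixed confidence. Appendix C proves the lower bound and the following extension to the one-sided loss used in the Measured-margin rule of Cai et al. (2026).

**Corollary 1** (One-sided retention). *If $\bar D$ is replaced by $\bar D^-=\mathbb E[(1-\psi)(q-p)_+]$ in the definitions of qualification, then Theorem 2 holds with $S^2/4$ in place of $S^2$.*

## 4 Performance Ceiling under an Evaluation Budget

The ceiling concerns modifications that remove a fixed fraction of the remaining gap, so that $\varepsilon\asymp u$. Here we give non-asymptotic bounds. The upper bound charges the runs of both agents and does not use knowledge of $p$ or $\psi$.

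**Theorem 3** (Matching bounds at the ceiling). *Let $\beta\le1/8$.*

(i) *For $\varepsilon\le u$ and a calibrated target, there is an $(\varepsilon,\beta)$-correct procedure that depends only on $u,\lambda,\bar\delta,\varepsilon,\beta$. For every candidate, it uses at most $C(u/\varepsilon)^4u^{-1}\ln(1/\beta)$ runs in expectation.*

(ii) *Suppose a procedure validates each non-improving candidate with probability at most $\beta$, and validates some candidate $\widetilde A$ with probability at least $1/2$. Let $N_{\rm eval}$ count its candidate runs. Then there is a non-improving candidate $A^-$ such that*

$$\mathbb E_{\widetilde A}N_{\rm eval}\ge\frac{\ln(1/(4\beta))}{3u},\qquad \mathbb E_{A^-}N_{\rm eval}\ge\frac3{8u}.$$

Part (ii) strengthens Theorem 5 of Cai et al. (2026): it applies to every instance, removes the factor $Z$, and supplies the dependence on $\beta$. Part (i) shows that the resulting order is attained. It validates their improving instance, which has $L=u/2$ and $\bar D=0$, with $\lambda=u/4$ and $\bar\delta=\varepsilon=u/8$.

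With an expected budget of $N$ runs, no improvement can therefore be validated with probability $1/2$ once $u<\ln(1/(4\beta))/(3N)$. When $u$ exceeds a constant multiple of this threshold, every candidate qualified with a fixed relative margin can be validated. The proof is in Appendix D.

## 5 Related Work

**Guarantees for self-evolution.** The model, the two gates, inequality (1) and the cost question are due to Cai et al. (2026). Sun et al. (2026), Wang et al. (2026) and Hamm and Zhang (2026) control false adoption when a validation set is reused across rounds. Our concern is the number of runs that certifying a candidate requires.

**Nested expectations.** The retained-task change is a nested expectation. Our remainder score uses antithetic multilevel differences (Bujok et al., 2015) with randomized levels (Rhee and Glynn, 2015). Giles and Haji-Ali (2019) adapt inner sample sizes near a decision boundary, and Wang et al. (2022) study related functionals of infinite-armed bandits. The closest analysis we know is arXiv:2612.50848. It determines orders of adaptive minimax cost for convex losses, uses perturbations at several scales around one point, and notes earlier treatment of the absolute value. We therefore do not claim the order of growth in $\varepsilon$ at a fixed noise level as new. Our contributions are the leading constant, its dependence on the agent, and its uniformity as $u\to0$.

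**Sequential sampling.** Lee and Valiant (2021) estimate mixtures of coins by randomized stopping on the running count, and reduce adaptive lower bounds to a single coin. We use both ideas. We also use conditioning on a sufficient statistic (Blackwell, 1947), Neyman allocation (Neyman, 1934) and Wald's (1945) sequential test. Square-root stopping boundaries go back to Breiman (1967) and Shepp (1967).

## 6 Limitations

Theorem 2 is asymptotic in $\ln(u/\varepsilon)$, so its constant may be approached slowly. Rule 1 has not been tuned or tested experimentally. The constant is a worst case over targets and candidates, in the model that charges only candidate runs. When $S^2=o(u)$, formula (2) gives only $N^*=o(u\Lambda/\varepsilon^2)$. Its lower bound needs a non-atomic task distribution and does not cover a fixed finite suite. Our upper bounds assume independent task draws and a known $u$.

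## 7 Conclusion and Future Work

We have determined the first-order cost of Two-Gate validation and the order of the ceiling that an evaluation budget imposes. At fine resolution, the cost is governed by the current agent's noise on retained tasks. At resolution comparable to the reward gap, it is governed by that gap alone. Future work could determine the constant when both agents' runs are charged, and extend the analysis to dependent task streams.

## A Conventions and Standard Inequalities

In Appendices B and C, $\eta\in(0,1/10)$ and $\beta$ are fixed and $\Lambda\to\infty$. The symbols $O(\cdot)$, $o(\cdot)$ and $c>0$ may depend on $\eta$ and $\beta$. They are uniform over agents, targets, tasks and stopping rules. The letter $C$ denotes absolute constants. Auxiliary notation is local to each appendix.

For the mean $\bar Y$ of $s$ independent Bernoulli$(\pi)$ variables, Bernstein's inequality gives

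$$\mathbb P(|\bar Y-\pi|\ge b)\le2\exp\Bigl(-\frac{sb^2}{2\pi(1-\pi)+2b/3}\Bigr).$$

The same bound holds for sampling without replacement from a binary population with mean $\pi$, because the moment generating function is no larger (Hoeffding, 1963, Theorem 4). By the Berry–Esseen theorem, the standardized binomial is within $C/\sqrt{s\pi(1-\pi)}$ of the normal law in Kolmogorov distance.

## B Construction and Analysis of the Validation Rule

### B.1 Scores for a single task

**Lemma 1** (Single-task scores). *Let $\Lambda$ be large, $p\in(0,1)$ and $\sigma^2=p(1-p)$. There are two sampling schemes, not depending on $q$, that return $H$ and $H'$ after observing $\tau$ and $\tau'$ independent Bernoulli$(q)$ bits. For every $q\in[0,1]$:*

(a) $\bigl|\mathbb EH+\mathbb EH'-|q-p|\bigr|\le(p+q)e^{-\Lambda}/\Lambda$;

(b) $\mathbb EH^2+\mathbb E\tau/(c_*\sigma^2\Lambda)\le\sqrt2+C\eta$;

(c) $|\mathbb EH|\le1$ *and* $|H|\le\Lambda^{-5/2}e^\Lambda/\sigma^2$;

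(d) $\mathbb EH'^2=O(\Lambda^{1/4})(p+q)$ *and* $\mathbb E\tau'=O(\ln\Lambda)$.

*Proof.* Set

$$a=\Lambda^{1/16},\quad s_0=\Bigl\lceil\frac{\Lambda^{1/4}}{\sigma^2}\Bigr\rceil,\quad s_j=\lceil s_0(1+\eta)^j\rceil,\quad J=\Bigl\lfloor\frac{2\Lambda-6\ln\Lambda}{\ln(1+\eta)}\Bigr\rfloor .$$

Then $\rho_j:=s_j/s_{j-1}=1+\eta+o(1)$ and $\sigma\sqrt{s_j}\ge a^2$. In an infinite sequence of bits, let $x_j$ be the mean of $Y_i-p$ over $i\le s_j$. Put

$$z_j=\sqrt{s_j}\,x_j/\sigma,\qquad m_j=\mathbb Ez_j,\qquad y_j=\sqrt{s_j}\,x_{j-1}/\sigma .$$

Given $z_j$, the first $s_{j-1}$ bits are a sample without replacement from the first $s_j$. Their conditional law thus does not depend on $q$, and $\mathbb E[y_j\mid z_j]=z_j$.

The function $\pi(1-\pi)$ is 1-Lipschitz. Hence $|\operatorname{Var}z_j-1|\le|m_j|/a^2$, and the hypergeometric variance formula gives

$$\operatorname{Var}(y_j\mid z_j)=\rho_j-1+o(1)\qquad\text{when }|z_j|\le8a. \tag{3}$$

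For the same reason, Bernstein's inequality gives

$$\mathbb P(|y_j-z_j|\ge b\mid z_j)\le2e^{-\frac{b^2}{4(1+|z_j|+b)}},\qquad \mathbb P(|z_j-m_j|\ge b)\le2e^{-\frac{b^2}{4(1+|m_j|+b)}}. \tag{4}$$

**Survival probabilities.** For $0\le j\le J$, define

$$\omega(z)=(z^2-1)_+\mathbf 1\{|z|\le8a\}+\eta,\qquad \kappa_j=\frac1{\max\{\eta,\sqrt{2(1-j/J)}\}},\qquad w_j=\frac{\kappa_j\sigma^2}{s_j}\,\omega(z_j).$$

The sequence $\kappa_j$ is nondecreasing, and $\kappa_j/\kappa_{j-1}=1+O(1/\Lambda)$. We claim that

$$w_j\le\mathbb E[w_{j-1}\mid z_j]. \tag{5}$$

If $|z_j|>8a$, this follows from $\omega\ge\eta$ and $\kappa_j/\kappa_{j-1}\le\rho_j$. Otherwise, write

$$w_{j-1}=\frac{\kappa_{j-1}\sigma^2}{s_j}\Bigl[(y_j^2-\rho_j)_+\mathbf 1\{|y_j|\le8a\sqrt{\rho_j}\}+\eta\rho_j\Bigr].$$

The indicator vanishes only if $|y_j-z_j|\ge ca$. By (4), removing it changes the conditional mean of the bracket by $o(1)$. Jensen's inequality and (3) then bound that mean below by $\omega(z_j)+\eta^2-o(1)$. Since $(\kappa_j/\kappa_{j-1})\omega(z_j)\le\omega(z_j)+O(a^2/\Lambda)$, claim (5) follows.

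**The main scheme.** Let $\bar w=\kappa_0\sigma^2(64a^2+\eta)/s_0$, so that $w_0\le\bar w\le1$. With probability $1-\bar w$, observe nothing. Otherwise, observe $s_0$ bits and survive stage $0$ with probability $w_0/\bar w$. After surviving stage $j-1<J$, extend the sample to $s_j$ bits and survive stage $j$ with probability $w_j/\mathbb E[w_{j-1}\mid z_j]$. This is a probability by (5).

Let $I_j$ indicate survival of stage $j$. The new bits are independent of $(I_{j-1},z_{j-1})$, so induction gives $\mathbb P(I_j=1\mid z_j)=w_j$.

With $\chi(y)=\min\{1,(y-1)_+\}$, define

$$F_j=|x_j|\,\chi(|z_j|/a),\qquad d_j=F_j-\mathbb E[F_{j-1}\mid z_j],\qquad H=\sum_{j=1}^J\frac{I_jd_j}{w_j}.$$

Then $\mathbb EH=\mathbb EF_J-\mathbb EF_0\in[-1,1]$. Writing $\Delta_j=\sqrt{s_j}\,d_j/\sigma$, Minkowski's inequality gives

$$\|H\|_2\le\sum_{j=1}^J\kappa_j^{-1/2}\,\Bigl\|\Delta_j/\sqrt{\omega(z_j)}\Bigr\|_2. \tag{6}$$

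**Second moment.** Let

$$f_j(y)=|y|\,\chi\Bigl(\frac{|y|}{a\sqrt{\rho_j}}\Bigr),\qquad \gamma_j(z)=\chi\Bigl(\frac{|z|}a\Bigr)-\chi\Bigl(\frac{|z|}{a\sqrt{\rho_j}}\Bigr).$$

The function $f_j$ is 3-Lipschitz. The function $\gamma_j$ takes values in $[0,1]$, is $(2/a)$-Lipschitz, and vanishes unless $a\le|z|\le3a$. We have

$$\Delta_j=|z_j|\gamma_j(z_j)+f_j(z_j)-\mathbb E[f_j(y_j)\mid z_j].$$

Suppose $|z_j|\le a/2$ or $|z_j|\ge8a$. Then $f_j$ is affine within distance $\max\{a,|z_j|\}/2$ of $z_j$. Since $\mathbb E[y_j\mid z_j]=z_j$, (4) gives $\Delta_j=O(e^{-ca})$.

In the remaining range, (3) gives $|f_j(z_j)-\mathbb E[f_j(y_j)\mid z_j]|\le3$, and $\sqrt{\omega(z_j)}\ge|z_j|-1$. In all cases, therefore, $|\Delta_j|=O(a)$ and

$$\frac{|\Delta_j|}{\sqrt{\omega(z_j)}}\le\gamma_j(z_j)+O(1/a)\mathbf 1\{a/2<|z_j|<8a\}+O(e^{-ca}). \tag{7}$$

The bound $|\Delta_j|=O(a)$ yields $|H|=O(a\sqrt{s_J}/\sigma)=O(\Lambda^{-45/16}e^\Lambda/\sigma^2)$. This proves (c).

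Only $O(1)$ indices satisfy $a/4\le|m_j|\le16a$. For these, $\operatorname{Var}z_j\le2$, so the $L^2$ norm of (7) is at most $\gamma_j(m_j)+o(1)$. For every other index, (4) bounds this norm by $O(e^{-ca})$, and $Je^{-ca}=o(1)$.

The terms $\gamma_j(m_j)=\chi(|m_j|/a)-\chi(|m_{j-1}|/a)$ are nonnegative and sum to at most one. Let $k$ be the first index in $\{0,\dots,J\}$ with $|m_k|\ge a/4$, or $k=J$ if there is none. Since $\kappa_j$ is nondecreasing, (6) gives

$$\mathbb EH^2\le\kappa_k^{-1}+o(1)\le\sqrt{2(1-k/J)}+\eta+o(1). \tag{8}$$

**Expected number of runs.** The scheme satisfies

$$\mathbb E\tau=\bar ws_0+\sum_{j<J}(s_{j+1}-s_j)\mathbb Ew_j=O(a^2\sigma^2)+(\eta+o(1))\,\sigma^2\sum_{j<J}\kappa_j\,\mathbb E\omega(z_j).$$

There are three kinds of index.

- If $|m_j|\le1/\Lambda$, then $j<k$. Write $(z^2-1)_+=z^2-1+(1-z^2)_+$. We have $\mathbb Ez_j^2=1+o(1)$ and $\int(1-z^2)_+\varphi=2\varphi(1)$. Berry–Esseen gives $\mathbb E\omega(z_j)\le2\varphi(1)+\eta+o(1)$.
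- If $|m_j|\ge\Lambda$, then (4) gives $\mathbb E\omega(z_j)=\eta+o(1)$.
- The other $O(\ln\Lambda)$ indices contribute $O(a^2\ln\Lambda)=o(\Lambda)$ to the sum.

Now $\eta J\le2(1+\eta)\Lambda$. Comparison with an integral gives $\sum_{j<i}\kappa_j\le J\bigl(\sqrt2-\sqrt{2(1-i/J)}\bigr)$ for every $i\le J$. Using this with $i=k$ and $i=J$, we obtain

$$\frac{\mathbb E\tau}{c_*\sigma^2\Lambda}\le\sqrt2-\sqrt{2(1-k/J)}+C\eta .$$

Adding (8) proves (b).

**The remainder scheme.** Let $\varsigma=1$ if $p\le1/2$, and $\varsigma=-1$ otherwise. Let $i_*=O(\ln\Lambda)$ be the least integer with $2^{i_*}s_J\sigma^2\ge\Lambda^2e^{2\Lambda}$. Consider the following statistics $U$, each computed from its own sample of $s$ bits.

- $U=\varsigma(Y_1-p)$, with $s=1$. Here $\mathbb EU^2\le p+q$.
- $U=F_0-\varsigma x_0$, with $s=s_0$. Both $|x_0|-\varsigma x_0$ and $|x_0|-F_0$ lie in $[0,4\sigma^2]$, so $s\,\mathbb EU^2\le32\Lambda^{1/4}\sigma^2$.
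- $U=|x_J|-F_J$, with $s=s_J$. Here $s\,\mathbb EU^2\le4a^2\sigma^2$.
- For $1\le i\le i_*$, $U=\frac12(|x'+x''|-|x'|-|x''|)$, with $s=2^is_J$. Here $x',x''$ are the means of $Y-p$ over the two halves of the sample. Since $|U|\le|x'-x''|/2$, we have $s\,\mathbb EU^2\le q$.

Evaluate each statistic with probability $1/s$, and let $H'$ be the sum of $sU$ over those evaluated. Each term costs one run in expectation and has second moment $s\,\mathbb EU^2$. Minkowski's inequality proves (d).

The means telescope to $\mathbb EH+\mathbb EH'=\mathbb E|\bar x|$, where $\bar x$ averages $2^{i_*}s_J$ values of $Y-p$. This differs from $|q-p|$ by at most $\sqrt{q/(2^{i_*}s_J)}\le\sigma\sqrt q\,e^{-\Lambda}/\Lambda$, which proves (a). ∎

### B.2 Proof of Theorem 1

**Scores across tasks.** When applying Lemma 1, replace each bit by a fair bit with probability $2u/\Lambda$, and divide the resulting scores by $1-2u/\Lambda$. The replacement multiplies $q-p$ by exactly this factor. It increases $p+q$ by at most $2u/\Lambda$, and changes $\sigma$ to a value $\tilde\sigma$ with

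$$\sigma_{\min}:=\sqrt{u/(2\Lambda)}\le\tilde\sigma\le\sigma+\sqrt{u/\Lambda}.$$

To obtain $X'$, draw $t$ and return $(1-\psi(t))H'$.

To obtain $X$, draw $t$ and select it with probability $(1-\psi(t))\sigma_{\min}/\tilde\sigma(t)$. Take $\tilde\sigma(t)H/\sigma_{\min}$ if it is selected, and zero otherwise. Then add an independent random sign scaled to have variance $\eta\sqrt{2\Lambda}$.

Let $v=\mathbb EX^2$, and let $\bar\tau$ be the expected number of runs per draw of $X$. Multiplying Lemma 1(b) by $(1-\psi)\tilde\sigma$ and averaging over tasks gives

$$\sigma_{\min}v+\frac{\bar\tau}{\sigma_{\min}c_*\Lambda}\le\sqrt2\,S+C\eta\sqrt u .$$

The inequality $xy\le(x+y)^2/4$ and the bound $S\le\sqrt u$ now imply

$$v\bar\tau\le\tfrac12c_*\Lambda(S^2+C\eta u),\qquad v\asymp\sqrt\Lambda,\qquad \bar\tau=O(u\sqrt\Lambda). \tag{9}$$

By Lemma 1(c), also $|X|\le1/(\varepsilon\Lambda)$ and $|\mathbb EX|\le2$. In particular, $\operatorname{Var}X=(1+o(1))v$.

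These bounds hold for every candidate. Stages 1 and 2 therefore use $o(u\Lambda/\varepsilon^2)$ runs in expectation. Given any outcome of those stages, the cap limits stage 3 to $O(u\Lambda/\varepsilon^2)$ expected runs. Events of probability $o(1)$ in the first two stages thus contribute $o(u\Lambda/\varepsilon^2)$ to the cost.

**Stages 1 and 2.** If $\mathbb Eq>4u$, the candidate is unqualified by (1). Chebyshev's inequality shows that stage 1 rejects it with probability $1-o(1)$.

Suppose $\mathbb Eq\le4u$. The three scores in stage 1 have second moments $O(\Lambda^{1/4}u)$, and $\operatorname{Var}\widehat v\le v/\Lambda^2$. By Chebyshev's inequality and Lemma 1(a), with probability $1-o(1)$,

$$|\widehat q-\mathbb Eq|+|\widehat L-L|+|\widehat R+\mathbb EX-\bar D|=o(\varepsilon),\qquad \widehat v=(1+o(1))v .$$

Condition on such an outcome. Candidates with $L<\lambda$ are rejected, and $\varepsilon$-qualified candidates reach stage 3. It remains to treat $\bar D>\bar\delta$ and $\bar D\le\bar\delta-\varepsilon$.

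**Stage 3.** First ignore the cap. The increments have a mean $m$ of the correct sign, with $|m|\ge(1/2-o(1))\varepsilon$. They lie within $2/(\varepsilon\Lambda)=o(B)$ of $m$.

Suppose $|m|\le\varepsilon/(1-2\beta)$. For $\theta=O(\varepsilon/v)$, their log moment generating function at $-\theta$ is $-\theta m+(1+o(1))\theta^2v/2$. It has a root $\theta=(2+o(1))m/v$. Optional stopping of the corresponding exponential martingale, followed by Wald's identity, gives

$$\mathbb P(\text{wrong exit})=\frac1{1+e^{2|m|B/v}}+o(1),\qquad \mathbb E[\text{draws}]=\frac B{|m|}\Bigl(\tanh\frac{|m|B}v+o(1)\Bigr).$$

Both leading terms decrease in $|m|$. The error is therefore at most $\beta'+o(1)$, where $\beta'=(1+e^{(1+\eta)\ell_\beta})^{-1}<\beta$. Since $\tanh(\ell_\beta/2)=1-2\beta$ and $\tanh$ is concave on $[0,\infty)$,

$$\mathbb E[\text{draws}]\le\bigl(2(1+\eta)^2+o(1)\bigr)k_\beta v/\varepsilon^2. \tag{10}$$

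For larger $|m|$, shifting the increments shows that the error is no greater. Wald's identity bounds the expected number of draws by $(1+o(1))B/|m|+1$, so (10) still holds.

By (9), (10) and Markov's inequality, we can choose $K$ so that the cap is reached with probability at most $(\beta-\beta')/2$. The total error is then at most $\beta$ for large $\Lambda$. Finally, Wald's identity gives $\bar\tau\,\mathbb E[\text{draws}]$ expected runs in stage 3. Combining (9) and (10) proves the cost bound. ∎

**Remark 1.** Apart from the given numbers $u$ and $\bar\delta$, Rule 1 uses $p$ and $\psi$ only on sampled tasks. There they may be replaced by averages of free runs of $A$ with mean absolute error at most $\varepsilon/\Lambda$. Regard these averages as part of the task. Then $L$ and $\bar D$ change by $o(\varepsilon)$ and $S$ changes by $o(\sqrt u)$, which the proof tolerates.

## C Lower Bound for Adaptive Validation

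Set $\alpha=1/\eta$. Let $\xi_n$ be martingale differences with $|\xi_n|\le1$ and constant conditional variance $h\in(0,1]$. Denote their law by $\mathbb P_0$, and put

$$Q_n=\sum_{i\le n}\xi_i,\qquad r_n=\Lambda+hn,\qquad z_n=Q_n/\sqrt{r_n}.$$

Throughout, $\tau$ is a bounded stopping time. All estimates are uniform in $h$.

### C.1 An optimal stopping inequality

**Lemma 2** (Occupation bounds). *Let $g(z)=e^{-\alpha^2/2}\cosh(\alpha z)$, and fix $k\ge1$ depending only on $\eta$. Then*

$$\mathbb E_0\bigl[r_\tau(\cosh kz_\tau-1)\bigr]+h\,\mathbb E_0\sum_{n<\tau}\cosh kz_n=O(h\,\mathbb E_0\tau), \tag{11}$$

$$\mathbb E_0\sum_{n<\tau}g(z_n)\le\Bigl(\frac{\alpha^2+1}{2\varphi(1)}+o(1)\Bigr)\mathbb E_0\tau . \tag{12}$$

*Proof.* Let $F\ge0$ have a locally Lipschitz derivative and satisfy $F(0)=0$. The process $\Phi_n=r_nF(z_n)$ is nonnegative and starts at zero. The function $rF(x/\sqrt r)$ has $r$-derivative $F-zF'/2$ and second $x$-derivative $F''$, evaluated at $z=x/\sqrt r$.

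Advance first $r_n$ and then $Q_n$. Because $h|Q_n|\le r_n$, the argument $z$ stays in $\mathcal I_n=[z_n-2\Lambda^{-1/2},\,z_n+2\Lambda^{-1/2}]$. Taylor's formula gives

$$\mathbb E_0[\Phi_{n+1}-\Phi_n\mid\mathcal F_n]\le h\Bigl[\sup_{\mathcal I_n}\bigl(F-\tfrac z2F'\bigr)+\tfrac12\operatorname*{ess\,sup}_{\mathcal I_n}F''\Bigr]. \tag{13}$$

For $F=\cosh kz-1$, the term $-\frac k2z\sinh kz$ dominates when $|z|$ is large. The bracket is thus at most $O(1)-\cosh kz_n$. Summing up to $\tau$ proves (11).

For (12), let $P(z)=z^2-1$ and

$$\kappa=\frac{\int_1^\infty gP\varphi}{\int_1^\infty P\varphi}.$$

The denominator equals $\varphi(1)$. Twice the numerator equals $\int((z+\alpha)^2-1)_+\varphi\le\alpha^2+1$. Hence $\kappa\le(\alpha^2+1)/(2\varphi(1))$. Since $g$ increases on $[0,\infty)$, we have $\kappa\ge g(1)$ and

$$I(z):=\int_1^z(\kappa-g)P\varphi=\int_z^\infty(g-\kappa)P\varphi\ge0\qquad(z\ge1).$$

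Define an even function $F$ by $F=0$ on $[0,1]$ and

$$F(z)=P(z)\int_1^z\frac{2I}{\varphi P^2}\qquad(z>1).$$

The function $I$ vanishes to second order at $1$. Hence $F\ge0$, $F(1)=F'(1)=0$, and $F'$ is locally Lipschitz.

The operator $\mathcal LF=\frac12F''-\frac z2F'+F$ satisfies $\mathcal LP=0$ and $\mathcal L(Py)=(\varphi P^2y')'/(2\varphi P)$. It follows that $\mathcal LF=\kappa-g$ for $|z|>1$. For $|z|<1$, we have $\mathcal LF=0\le\kappa-g$.

The second expression for $I$ gives $I(z)=O(z^2e^{\alpha z}\varphi(z))$. Together with the differential equation, this shows that $g$ and $F-zF'/2$ have derivatives $O(\cosh((\alpha+1)z))$. The bracket in (13) is therefore at most

$$\kappa-g(z_n)+O(\Lambda^{-1/2})\cosh((\alpha+1)z_n).$$

Sum up to $\tau$, use $\Phi_\tau\ge0$, and bound the last term by (11). This proves (12). ∎

### C.2 Information per run

For $|\mu|\le1/\Lambda$, let $\mathbb P_\mu$ tilt each conditional law in proportion to $e^{\mu\xi_n}$. Since $|\xi_n|\le1$, the tilted conditional mean is $h\mu(1+O(|\mu|))$. The likelihood ratio with respect to $\mathbb P_0$ is

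$$\Gamma_n(\mu)=\exp\bigl(\mu Q_n-\tfrac12hn\mu^2(1+O(|\mu|))\bigr). \tag{14}$$

We define two priors for $\mu$. Draw $y\in[0,1]$ with density $1/(2\sqrt{1-y})$. Set $\mu=0$ if $y>1-\eta^2$. Otherwise set $\mu=\pm\Lambda^{-1}e^{-\Lambda y}$ with a uniform sign. Call this law $\pi_0$. It has an atom of mass $\eta$ at zero.

Given $0<\theta=O(e^{-\Lambda})$, define on $\{\mu\ne0\}$

$$f(\mu)=\frac{2\theta\sqrt{1-y}}{|\mu|},\qquad \nu=f\pi_0 .$$

Obtain $\pi_1$ from $\pi_0$ by adding $\nu$ and removing the same total mass from zero. Since $f=O(\Lambda e^{-\eta^2\Lambda})$, we have $d\pi_1/d\pi_0=1+o(1)$ uniformly.

Let $W(m)=\pi_0(|\mu|\le m)$. This function is at least $\eta$ and is $O(1/\Lambda)$-Lipschitz in $\ln m$. On the positive support of $|\mu|$ it equals $\sqrt{1-y}$, and a change of variables gives

$$\nu(|\mu|\in dm)=\frac{\theta\,dm}{\Lambda m^2},\qquad (f^2\pi_0)(|\mu|\in dm)=\frac{2\theta^2W(m)\,dm}{\Lambda m^3},\qquad \int|\mu|\,d\nu=(1-\eta^2)\theta . \tag{15}$$

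**Lemma 3** (Information bound). *Let $M_n=\int\Gamma_n\,d\pi_0$ and $R_n=\int\Gamma_n\,d\pi_1/M_n$. Then*

$$\mathbb E_{\pi_0}[-\ln R_\tau]\le(1+\eta^2+o(1))\,\frac{\theta^2h}{c_*\Lambda}\,\mathbb E_{\pi_0}\tau .$$

*Proof.* We have $R_\tau=1+o(1)$ uniformly and $\mathbb E_{\pi_0}R_\tau=1$. The left side is thus at most $(\frac12+o(1))\mathbb E_{\pi_0}(R_\tau-1)^2$.

Let $\mathcal B=\{\mu:\mu^2r_\tau\ge\alpha^2\}$. Then $M_\tau(R_\tau-1)=U_1+U_2$, where

$$U_1=\int_{\mathcal B}\Gamma_\tau\,d\nu,\qquad U_2=\int_{\mathcal B^c}(\Gamma_\tau-1)\,d\nu-\nu(\mathcal B).$$

Consequently $\mathbb E_{\pi_0}(R_\tau-1)^2=\mathbb E_0[(U_1+U_2)^2/M_\tau]$.

**The term $U_1$.** By Cauchy–Schwarz,

$$\mathbb E_0\frac{U_1^2}{M_\tau}\le\int f(\mu)^2\,\mathbb P_\mu(r_\tau\ge\alpha^2/\mu^2)\,\pi_0(d\mu).$$

Use (15) and substitute $r=\alpha^2/m^2$. Then $r\ge\alpha^2\Lambda^2$ and $|dm|/m^3=dr/(2\alpha^2)$.

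For $r\in(r_n,r_{n+1}]$, the event $\{r_\tau\ge r\}$ equals $\{\tau>n\}\in\mathcal F_n$. For such $r$, we have $m|Q_n|\le\alpha|z_n|$ and $hnm^2=\alpha^2-o(1)$. By (14), the average of $\Gamma_n(m)$ and $\Gamma_n(-m)$ is at most $(1+o(1))g(z_n)$. With $W_n=W(\alpha/\sqrt{r_n})$, we obtain

$$\mathbb E_0\frac{U_1^2}{M_\tau}\le(1+o(1))\frac{\theta^2h}{\alpha^2\Lambda}\,\mathbb E_0\sum_{n<\tau}W_n\,g(z_n).$$

The weights $W_n$ are deterministic and nonincreasing. Applying (12) to the stopping times $\tau\wedge i$ and taking a nonnegative combination gives

$$\mathbb E_0\sum_{n<\tau}W_n\,g(z_n)\le\Bigl(\frac{\alpha^2+1}{2\varphi(1)}+o(1)\Bigr)\mathbb E_0\sum_{n<\tau}W_n .$$

Restrict the integral defining $M_n$ to $|\mu|\le1/(\Lambda\sqrt{r_n})$. Symmetry, (14) and the regularity of $W$ give

$$M_n\ge(1-o(1))\,W\bigl(1/(\Lambda\sqrt{r_n})\bigr)\ge(1-o(1))W_n.$$

Since $\mathbb E_0\sum_{n<\tau}M_n=\mathbb E_{\pi_0}\tau$, it follows that

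$$\mathbb E_0\frac{U_1^2}{M_\tau}\le(1+\eta^2+o(1))\frac{2\theta^2h}{c_*\Lambda}\,\mathbb E_{\pi_0}\tau . \tag{16}$$

**The term $U_2$.** For $0<m<\alpha/\sqrt{r_\tau}$ in the support of $\nu$, (14) gives

$$\bigl|\tfrac12(\Gamma_\tau(m)+\Gamma_\tau(-m))-1\bigr|\le m^2(Q_\tau^2+h\tau)e^{\alpha|z_\tau|}.$$

Also, $\nu(\mathcal B)\le\theta\sqrt{r_\tau}/(\alpha\Lambda)$ by (15). This mass vanishes unless $r_\tau\ge\alpha^2\Lambda^2$, in which case $r_\tau\le2h\tau$. Integrating against the symmetric measure $\nu$ gives

$$|U_2|=O(\theta/\Lambda)\Bigl[\frac{Q_\tau^2+h\tau}{\sqrt{r_\tau}}e^{\alpha|z_\tau|}+\sqrt{h\tau}\Bigr].$$

Use $(Q_\tau^2+h\tau)/r_\tau\le1+z_\tau^2$, and consider $|z_\tau|\le1$ and $|z_\tau|>1$ separately. With $k=2\alpha+1$, this gives

$$U_2^2=O(\theta^2/\Lambda^2)\bigl[h\tau+r_\tau(\cosh kz_\tau-1)\bigr].$$

The atom at zero ensures $M_\tau\ge\eta$ and $\mathbb E_{\pi_0}\tau\ge\eta\,\mathbb E_0\tau$. By (11),

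$$\mathbb E_0[U_2^2/M_\tau]=O(\theta^2h/\Lambda^2)\,\mathbb E_{\pi_0}\tau .$$

Combining this with (16) by Minkowski's inequality proves the lemma. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Theorem 1 gives the upper bound, since $\eta$ is arbitrary. We prove that $N^*\ge c_*k_\beta(S^2-C\eta u)\Lambda/\varepsilon^2$ eventually along the sequence.

**Construction.** By non-atomicity, we can split $\{\psi>1/2\}$ into $\lceil1/\eta\rceil$ parts that contribute equally to $G$. Let $E$ be the part that contributes least to $S$. It contributes at least $\eta G/2$ to $G$ and at most $\eta\sqrt u$ to $S$.

Put $\sigma_0=\eta\sqrt u$. Call a task *active* if it lies outside $E$ and has $\sigma(t)\ge\sigma_0$. The contribution $S_0$ of the active tasks to $S$ is at least $S-2\eta\sqrt u$. If $S_0<\eta\sqrt u$, the desired bound is trivial. Otherwise set

$$\theta=\frac{(1+\eta)\varepsilon}{S_0\sigma_0}=O(e^{-\Lambda}).$$

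On an active task with $Y\sim\mathrm{Bernoulli}(p(t))$, the variable $\xi=\sigma_0(Y-p(t))/\sigma(t)$ has mean zero and variance $h=\sigma_0^2$, and $|\xi|\le1$. Tilting by $e^{\mu\xi}$ gives a Bernoulli parameter

$$q_\mu(t)=p(t)+\sigma(t)\sigma_0\,\mu\,(1+O(|\mu|)).$$

Partition the active tasks into finitely many cells, each of probability at most $\zeta$. Under hypothesis $i\in\{0,1\}$, give each cell an independent $\mu\sim\pi_i$. The candidate has binary rewards, with $q=q_\mu$ on each cell, $q=0$ on $E$, and $q=p$ elsewhere.

**The target.** Let $L_i$ and $D_i$ be the means of $L$ and $\bar D$ under hypothesis $i$. They do not depend on the partition, and the corresponding variances are at most $\zeta$. By (15),

$$D_1-D_0=(1+o(1))S_0\sigma_0(1-\eta^2)\theta>\varepsilon .$$

Choose $\bar\delta\in(D_0+\varepsilon,D_1)$ and $\lambda=L_0-2\varepsilon$. Active tasks contribute at most $2u/\Lambda$ to $\mathbb E|q-p|$. Therefore

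$$\lambda-\bar\delta\ge\eta G/2-4u/\Lambda-2\varepsilon .$$

This is eventually positive because $\Lambda G/u\to\infty$, so the target is calibrated. With probability tending to one as $\zeta\to0$, the candidate is $\varepsilon$-qualified under hypothesis 0 and unqualified under hypothesis 1.

**Indistinguishability.** Take a correct procedure of finite cost $N$ for this target. Make it reject if it requests more than $N_0$ runs. The priors are independent across cells, so the likelihood ratio of its transcript is $\prod_bR^{(b)}_{\tau_b}$, where $\tau_b$ counts the runs in cell $b$.

Fix $b$. Condition on the procedure's randomness, all free observations, and the parameters and random seeds that govern runs outside $b$. The successive tasks chosen in $b$ are then predictable from the observations in $b$, and $\tau_b$ is a bounded stopping time. Lemma 3 applies to this cell. Summing over cells bounds the divergence from hypothesis 0 to hypothesis 1:

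$$\mathrm{KL}\le(1+\eta^2+o(1))\frac{\theta^2\sigma_0^2}{c_*\Lambda}\,\bigl(N+N_0e_\zeta\bigr).$$

Here $e_\zeta\to0$ bounds the probability that the candidate falls outside its intended class.

The truncated procedure validates with probability at least $1-\beta-N/N_0-e_\zeta$ under hypothesis 0, and at most $\beta+e_\zeta$ under hypothesis 1. Apply data processing, let $\zeta\to0$, and then let $N_0\to\infty$. The divergence between Bernoulli$(1-\beta)$ and Bernoulli$(\beta)$ is $k_\beta$, so

$$N\ge\frac{c_*k_\beta\,S_0^2\,\Lambda}{(1+\eta)^2(1+\eta^2+o(1))\,\varepsilon^2}\ge c_*k_\beta(S^2-C\eta u)\frac\Lambda{\varepsilon^2}.\qquad∎$$

*Proof of Corollary 1.* Inequality (1) also holds with $\bar D^-$, and

$$2\bar D^-=\bar D+\mathbb E[(1-\psi)(q-p)].$$

In Rule 1, replace $X$ by $X/2$ and $X'$ by $\frac12\bigl(X'+(1-\psi)(Y-p)\bigr)$. This divides $v$ by four and leaves $\bar\tau$ unchanged, which gives the upper bound.

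In the lower bound, only positive $\mu$ contribute to $D_1-D_0$. Doubling $\theta$ restores the required separation and divides the bound by four. The target remains calibrated because $\bar D^-\le\bar D$. ∎

## D Proof of the Ceiling Bounds

*Proof of Theorem 3(i).* Let $m=\lceil(20u/\varepsilon)^2\rceil$. For one draw, sample a task and run $A$ to obtain a failure flag $\Phi$. Then run each agent once more, obtaining independent loss bits $Y'$ for $A$ and $Y$ for $\widetilde A$.

If $\Phi=0$ and $Y\ne Y'$, continue running both agents until $m$ further pairs disagree. Let $U$ be the absolute value of the average of those $m$ differences. Otherwise let $U=0$.

A pair disagrees with probability $d=p(1-q)+q(1-p)\le p+q$. Given disagreement, its difference is a sign with mean $(q-p)/d$. The continuation occurs with probability at most $d$ and takes $m/d$ pairs in expectation. A draw therefore uses at most $3+2m$ expected runs, and

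$$0\le\mathbb EU-\bar D\le\mathbb E[d]/\sqrt m .$$

Take $n=\lceil Cu\varepsilon^{-2}\ln(1/\beta)\rceil$ draws. Validate if the average of $Y$ is at most $2u$, that of $\Phi(Y'-Y)$ is at least $\lambda+\varepsilon/2$, and that of $U$ is at most $\bar\delta-\varepsilon/2$.

If $\mathbb Eq>4u$, the candidate is unqualified. By Chernoff's bound, it passes the first test with probability at most $e^{-nu/2}\le\beta$.

If $\mathbb Eq\le4u$, all three scores are bounded by one in absolute value and have second moment at most $5u$. Their means are $\mathbb Eq$, $L$, and a number in $[\bar D,\bar D+\varepsilon/4]$. By Bernstein's inequality for bounded variables, all three averages lie within $\varepsilon/4$ of their means with probability at least $1-\beta$. On this event, unqualified candidates are rejected. By (1), $\varepsilon$-qualified candidates have $\mathbb Eq<u$, so they pass all three tests.

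The expected number of runs is at most $n(3+2m)\le Cu^3\varepsilon^{-4}\ln(1/\beta)$. ∎

*Proof of Theorem 3(ii).* Let $A^-$ behave like $\widetilde A$, except that each reward is independently replaced by zero with probability $u$. Its expected reward is at most $1-u$, so it is non-improving.

On every task, the reward law of $A^-$ is at least $1-u$ times that of $\widetilde A$. Each run thus contributes at most $-\ln(1-u)\le3u/2$ to the divergence from $\widetilde A$ to $A^-$. The chain rule and data processing give

$$\frac{3u}2\,\mathbb E_{\widetilde A}N_{\rm eval}\ge\frac12\ln\frac1{4\beta(1-\beta)}\ge\frac12\ln\frac1{4\beta}.$$

For the second bound, couple the two experiments so that they agree until the first replacement. By Wald's identity, a replacement occurs before stopping with probability at most $u\,\mathbb E_{A^-}N_{\rm eval}$. The two validation probabilities differ by at least $1/2-\beta\ge3/8$, which proves the claim. ∎
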